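# Joint Routing and Scheduling with a Near-Pooling Delay Guarantee for Layered Single-Origin-Single-Destination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much delay is caused by fixing a job's path when it enters a queuing network. We study layered networks: stages in series, each consisting of identical parallel exponential servers and loaded to at least half its capacity. For known rates, we construct a centralized routing and scheduling policy whose average system time is within a factor $O(\log^3M)$ of that of the fully pooled network. Here $M$ is, up to a constant factor, the mean number of jobs in the pooled network. The policy reorders pairs of jobs according to the servers they will visit later, so that one decision corrects the loads of many servers. We also prove lower bounds. With $L$ stages of $L$ servers at load $1-1/L$, every policy that fixes paths at the origin loses a factor $\Omega(\log L/\log\log L)$. The loss is $\Omega(\sqrt{L/\log L})$ under first-in-first-out service, under open-loop routing, and under generalized shortest-path routing.

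## 1 Introduction

In many communication and logistics systems, a job receives its entire route on entry. Wu, Shu, Zhang and Jin [1] model such a system with two control actions. *Routing* assigns a permanent path at the origin, and *scheduling* lets each server choose among jobs with different paths. They tune a generalized shortest-path (GSP) policy on a five-server network and compare its average system time with that of other policies in the same model. The cost of making the path permanent is left unexamined. It could be large, because the information used to choose a path is obsolete by the time the job reaches a distant server.

This leads to our question: **can scheduling make up for the inability to reroute?** All jobs have the same service requirements and holding cost, so the order of service matters only through the paths they carry. We study the question on layered networks, where the optimum with free rerouting is known exactly. It is attained by pooling the servers of each stage behind one queue.

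Pooling through dynamic routing goes back to Foschini and Salz [2]. Laws [3] and Kelly and Laws [4] treat routing together with sequencing, and theirs is the closest earlier work. Their Brownian analysis fixes the network and lets the load tend to one, so it does not give bounds uniform in the network size. Mitzenmacher [5] studies routing with stale information. He, Yang and Yu [6] retain pooling for one layer of remote queues and raise the question for networks. Source routing can also preserve throughput [7, 8]. We know of no earlier policy with permanent paths that comes within a polylogarithmic factor of pooled delay uniformly in depth, width and load.

Our policy rests on one observation. Suppose that two jobs carry independent random paths, and we decide which goes first after looking at both. Then the earlier job's path has a biased distribution, as though it had been rerouted. A single decision can produce prescribed relative biases of order $h^{-1/2}$ at each of $h$ stages simultaneously. This is the size needed to offset the service fluctuations that accumulate while a job crosses $h$ stages. We make such decisions at every dyadic distance from a server. Each scale passes the imbalance on to the next, and routing at the origin finally removes it.

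Several ingredients are borrowed. Delays on several scales and per-hop deadlines come from packet scheduling [7, 9]. Choosing between two samples to correct discrepancies on dyadic scales appears in [10]. Our bias function is an imaginary Riesz product, a device from the theory of lacunary series [11]. A slow fallback for rare failures is used in [12].

The contributions are:

1. A policy with permanent paths that is within $O(\log^3M)$ of pooling on every layered network with stage loads in $[1/2,1)$ (Theorem 1).
2. A proof that a nearly logarithmic loss is unavoidable on some of these networks (Theorem 2).
3. Polynomial losses for first-in-first-out (FIFO) service, open-loop routing and GSP routing (Theorem 3).

Section 2 defines the model and the policy. Section 3 proves the guarantee. Section 4 proves the lower bounds and compares the policies. Section 5 concludes.

## 2 Modeling and formulation

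A *layered network* has stages $k=1,\dots,L$. Stage $k$ is a set $\mathcal N_k$ of $K_k$ exponential servers of rate $\mu_k$ with infinite buffers. Jobs arrive as a Poisson process of rate $\lambda$, and the network starts empty. Throughout, we assume
$$
\rho_k:=\frac{\lambda}{K_k\mu_k}=1-\epsilon_k,\qquad 0<\epsilon_k\le\tfrac12,
$$
and we write
$$
M:=\sum_{k=1}^L\Big(K_k+\frac1{\epsilon_k}\Big).
$$
The letters $c,C$ denote positive absolute constants.

A path is a tuple $p=(p_1,\dots,p_L)$ with $p_k\in\mathcal N_k$. As in [1], a *policy* gives each job a permanent path on arrival and schedules each server preemptively. It may use the rates, the past, and independent randomness.

We give each server a Poisson clock of rate $\mu_k$. A *tick* of the clock completes the job in service, if there is one. Ticks of idle servers can be simulated, so we regard all past ticks as observable. Let $x_n(\tau)$ be the number of jobs at server $n$ at time $\tau$. The average system time of a policy $\pi$ is
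$$
T(\pi):=\limsup_{\tau\to\infty}\frac1{\lambda\tau}\int_0^\tau\mathsf E\|x(\tau')\|_1\,d\tau'.
$$

The *pooled network* replaces stage $k$ by an M/M/$K_k$ queue. Its average system time $T^*$ satisfies
$$
T(\pi)\ge T^*\ \text{ for every }\pi,\qquad M/4\le\lambda T^*\le M. \tag{1}
$$

For the first claim, drive stage $k$ of both networks by events of rate $K_k\mu_k$ with uniform marks in $\{1,\dots,K_k\}$. An event causes a departure when its mark is at most the number of busy servers. By induction over events, the pooled network has at least as many departures from every stage. This argument also covers policies that reroute.

For the second claim, the product form [13] gives stage $k$ the mean population $\rho_k(K_k+q_k/\epsilon_k)$, where $q_k$ is the probability that all its servers are busy. The mean number of idle servers is $K_k\epsilon_k$, so $q_k\ge1-K_k\epsilon_k$. The population therefore lies between $\frac12\max\{K_k,1/\epsilon_k\}$ and $K_k+1/\epsilon_k$.

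We now define the *paired deferral* (PD) policy.

**Segments.** Let $\ell_k=2^{j_k}$ be the least power of two that is at least $\max\{K_k,3/\epsilon_k\}$. Represent stage $k$ by the interval $(o_k,o_k+\ell_k]$. Here $o_1=0$, and $o_k$ is the least multiple of $\ell_k$ that is at least $o_{k-1}+\ell_{k-1}$. Let $R=2^{J-1}$ be the least power of two that is at least $o_L+\ell_L$. Then
$$
\ell_k\ge8,\qquad J\ge4,\qquad \sum_k\ell_k\le R\le24M.
$$

For $0\le j\le J$ and a multiple $o$ of $2^j$, the stages whose intervals lie in $(o,o+2^j]$, if any, form a *$j$-segment*. Stage $k$ lies in exactly one $j$-segment if $j\ge j_k$, and in none otherwise. The only $J$-segment is the whole network.

**Slots.** For a large absolute integer $\alpha$, fixed in Section 3, put
$$
b=2J+1,\quad \Theta=\alpha J,\quad w=300\,b\Theta,\quad w_j=2^jw,
$$
$$
d_0=Rw,\quad d_k=\ell_kw,\quad \kappa_k=\frac b{K_k},\quad \delta=\frac b{\lambda(1+1/R)}.
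$$
Slot $t\ge1$ of stage $k$ is the time interval $\big((t-1+o_kw)\delta,\ (t+o_kw)\delta\big]$. The origin uses the slots of stage 1.

Each server labels its ticks independently as *regular*, *reserve* or *unused*. Regular ticks have mean $\kappa_k(1+1/\ell_k)$ per slot, and reserve ticks have rate $\lambda/(2R^2)$. This is possible because the two rates sum to at most
$$
\frac\lambda{K_k}\Big[\Big(1+\frac1{\ell_k}\Big)^2+\frac1{2\ell_k}\Big]\le\frac\lambda{K_k}\Big(1+\frac3{\ell_k}\Big)\le\mu_k.
$$
The label of the next tick is drawn in advance, so the server knows which kind of job to have in service.

**Tickets.** A ticket consists of a path, a level and a slot number. It passes through the stages in order and carries at most one job. Only its slot number can change, and it does so through the following operation.

**Definition 1 (Pairing).** Let $\mathcal S$ be a $j$-segment. Suppose that real numbers $v_n$, called biases, satisfy, for all $k\in\mathcal S$,
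$$
\sum_{n\in\mathcal N_k}v_n=0,\qquad \max_{n\in\mathcal N_k}|v_n|\le\frac1{4K_k}\sqrt{\ell_k/2^j}. \tag{2}
$$
With $\mathrm i=\sqrt{-1}$, set
$$
\psi(p)=\operatorname{Im}\prod_{k\in\mathcal S}\big(1+4\mathrm iK_kv_{p_k}\big).
$$
A *pairing* of paths $p,p'$ *keeps* $p$ and *defers* $p'$ with probability $\frac12+\frac18(\psi(p)-\psi(p'))$. Otherwise it does the reverse.

For each $t\ge1$, the origin issues $b$ tickets numbered $t$. It does so at the start of slot $t-d_0$, or at time zero if $t\le d_0$.

- Each level $j\in\{0,\dots,J-1\}$ receives two tickets with independent uniform paths.
- Level $J$ receives one ticket. Its path is the one kept in a pairing of two independent uniform paths on the $J$-segment, with biases $v^J_n(t)$.

For $j<J$, the two level-$j$ tickets that reach a $j$-segment with number $t$ are paired, with biases $v^j_n(t)$. This happens at the start of slot $t$ of the segment's first stage. The kept ticket retains number $t$, and the deferred ticket gets number $t+w_j$. For numbers $t\le w_j$, we supply an empty ticket with a fresh uniform path in place of the missing deferred one. Thus every stage sees exactly $b$ tickets with each number.

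**Biases.** For $n\in\mathcal N_k$, let $a_n(t)$ count the tickets that use $n$ with number $t$. Let $\xi_n(t)$ count the regular ticks of $n$ in slot $t$ of its stage, and let $\bar\xi_k(t)$ be the average of $\xi_n(t)$ over $\mathcal N_k$. Define the planned correction and the noise by
$$
u_n(t)=\sum_{j=j_k}^{J}v^j_n(t)-\sum_{j=j_k}^{J-1}v^j_n(t-w_j),
$$
$$
m_n(t)=\big[a_n(t)-\kappa_k-u_n(t)\big]-\big[\xi_n(t)-\bar\xi_k(t)\big]. \tag{3}
$$
All these sequences are set to zero for $t\le0$. With the shift $(\sigma f)(t)=f(t-1)$, define
$$
F_j=\frac1{w_j}\sum_{r=w_j+1}^{2w_j}\sigma^r,\qquad G_j=F_j\big(1+\tfrac12\sigma^{w_j}\big)\ \ (j<J),\qquad G_J=F_J.
$$
For $j\ge j_k$, we set
$$
v^j_n(t)=-(G_jm_n)(t). \tag{4}
$$
If these values violate the inequality in (2) at stage $k$, we *truncate*: we instead set $v^j_n(t)=0$ for all $n\in\mathcal N_k$.

**Routing.** A job arriving in slot $t$ takes the lowest-numbered free ticket among those issued with numbers $t+1,\dots,t+d_0$, and it adopts that ticket's path. If there is none, it takes any path and is declared *late*.

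**Scheduling.** A job whose ticket has number $t$ at stage $k$ is *due* there during slots $t,\dots,t+d_k-1$. Regular ticks serve due jobs, lowest number first. A job still unserved after these slots is declared late, and its ticket continues empty. Ties between tickets are always broken by order of issue.

Late jobs keep their paths and stay late. They are served on reserve ticks, one job at a time in the whole network, in the order in which they became late.

## 3 System time guarantee for the PD policy

The main result is the following.

**Theorem 1.** *There are absolute constants $\alpha$ and $C$ such that, on every layered network with all stage loads in $[1/2,1)$,*
$$
T(\mathrm{PD})\le C(\log M)^3\,T^*.
$$
*The same bound is attained by a policy that never idles a nonempty server.*

The factor depends on the depth, widths and loads only through $\log M$. In comparison, uniform Bernoulli routing with FIFO service keeps $\sum_kK_k\rho_k/\epsilon_k$ jobs in the network, which can exceed $\lambda T^*$ by a factor of order $M$.

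The key fact is that the corrections from the different levels telescope. Since $F_{j+1}=\frac12(\sigma^{w_j}+\sigma^{2w_j})F_j$,
$$
(1-\sigma^{w_j})G_j=F_j-F_{j+1}\qquad(j<J). \tag{5}
$$
Each server therefore behaves as though its imbalance were corrected after about $d_k$ slots, however far it is from the origin.

We use Freedman's inequality [14]. If $X$ is a sum of martingale differences bounded by $1$ in absolute value, with total conditional variance at most $V$, then
$$
\mathsf P(|X|\ge y)\le2\exp\Big(-\frac{y^2}{2V+2y/3}\Big). \tag{6}
$$
By Bernstein's inequality, (6) also holds for a linear combination of independent centered Poisson variables with coefficients in $[-1,1]$ and variance at most $V$.

*Proof of Theorem 1.* We proceed in six steps.

**Step 1: The policy is well defined.**

Since $\sum_{n\in\mathcal N_k}a_n(t)=K_k\kappa_k$, induction on $t$ shows that $m_n(t)$ and $v_n^j(t)$ sum to zero over each stage. Hence (2) always holds. Since $\sum_{k\in\mathcal S}\ell_k\le2^j$,
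$$
|\psi|\le\prod_{k\in\mathcal S}(1+\ell_k/2^j)^{1/2}\le e^{1/2}<2.
$$
The pairing probability therefore lies in $[0,1]$.

The bias $v^j_n(t)$ uses $m_n$ only up to slot $t-w_j-1$, so it is known at time $(t-1-w_j+o_kw)\delta$. If $j<J$ and the segment starts at stage $k'$, then $o_k-o_{k'}<2^j$. The bias is thus known before the pairing, which occurs at time $(t-1+o_{k'}w)\delta$. If $j=J$, then $w_J-o_kw\ge d_0$, so the bias is known when the ticket is issued.

Finally, $o_{k+1}w\ge o_kw+d_k$. A job that meets its deadline at one stage is therefore at its next server by the time it becomes due there.

**Step 2: A pairing produces exactly the prescribed biases.**

Suppose that the entries of $p,p'$ in $\mathcal S$ are independent and uniform. A given (kept, deferred) outcome $(z,z')$ arises from two orderings of the input. Its density relative to the uniform law is therefore
$$
1+\tfrac14\big(\psi(z)-\psi(z')\big).
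$$
Under the uniform law, the factors defining $\psi$ are independent with mean $1$. Hence $\mathsf E\psi=0$ and $\mathsf E[\psi\mid p_k=n]=4K_kv_n$. It follows that
$$
\mathsf P(\text{kept path uses }n)=\frac1{K_k}+v_n,\qquad
\mathsf P(\text{deferred path uses }n)=\frac1{K_k}-v_n. \tag{7}
$$

To apply (7), we expose the randomness in order of slot number rather than real time. For each number $t$, expose the following in order.

1. The level-$J$ pairing.
2. For $k=1,\dots,L$ in turn, the pairings with number $t$ at segments starting at $k$. After these, expose one at a time any still hidden stage-$k$ entries of tickets that have number $t$ at stage $k$.
3. The regular ticks in slot $t$ of every stage, and the arrivals in slot $t$ of the origin.

Exposing a pairing reveals its outcome and the two paths' entries *within its segment only*. Let $\mathcal G_t$ be the information exposed through number $t$.

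The biases of a pairing, and the identities of its two tickets, are determined by earlier exposures. The segments of one level are disjoint, so no earlier exposure has used the entries that this pairing reads. Thus (7) holds conditionally on everything exposed before it. Likewise, a ticket of level $j<j_k$ uses $n\in\mathcal N_k$ with conditional probability $1/K_k$.

**Step 3: The noise is concentrated.**

Let $n\in\mathcal N_k$ and $t_0\ge0$. Let $f(t)\in[0,1]$ be deterministic and supported on $h\ge d_k$ consecutive slots, all later than $t_0+Rw$. We claim that
$$
\mathsf P\Big(\Big|\sum_tf(t)m_n(t)\Big|>3\sqrt{h\kappa_k\Theta}\ \Big|\ \mathcal G_{t_0}\Big)\le6e^{-\Theta/4}. \tag{8}
$$

By Step 2, the first bracket in (3) is a sum of $b$ indicators, each centered by its conditional mean at the moment of exposure. Split $\sum_tf(t)m_n(t)$ into three parts: tickets deferred at a segment containing $k$, all other tickets, and ticks.

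Each of the first two parts has at most one term per exposure. These exposures all come after number $t_0$, because a deferral adds at most $Rw$ to a ticket's number. Each part is therefore a sum of at most $bh$ martingale differences, each with conditional variance at most $5/(4K_k)$.

The third part is a combination of independent centered Poisson variables with coefficients in $[-1,1]$. Its variance is at most $h\kappa_k(1+1/\ell_k)$.

Apply (6) to each part with $V=\frac54h\kappa_k$ and $y=\sqrt{h\kappa_k\Theta}$. Since $h\kappa_k\ge bw\ge\Theta$, we have $y\le h\kappa_k$, and (8) follows. The bound holds whether or not truncations have occurred.

**Step 4: Large deviations are rare in each epoch.**

Put
$$
D_k=\kappa_kd_k\ge bw,\qquad H=2R^3w,\qquad U=3R^3w.
$$
Epoch $r$ is the time interval $(rU\delta,(r+1)U\delta]$. We also need the filter
$$
\Phi_k=\sum_{i=0}^{2d_k-1}\min\{1,\,2-i/d_k\}\,\sigma^i,\qquad\text{which satisfies}\quad(1-\sigma)\Phi_k=1-F_{j_k}.
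$$

Call epoch $r\ge1$ *good* if the following hold for all slots, and all runs of consecutive slots, with numbers in $(rU-H-2Rw,\ (r+1)U]$.

- **(a)** For every $k$, $n\in\mathcal N_k$ and $j\ge j_k$, we have $|G_jm_n(t)|\le3\sqrt{2\kappa_k\Theta/w_j}$ and $|\Phi_km_n(t)|\le3\sqrt{2D_k\Theta}$.
- **(b)** In any run of $h\le H$ slots, stage $k$ has at least $bh+bh/(2\ell_k)-bd_k/10$ regular ticks.
- **(c)** In any run of $d_k-1$ slots, each server of stage $k$ has at least $D_k/2$ regular ticks.
- **(d)** In any run of $h\le H$ slots, at most $bh-bh/(4R)+bd_0/10$ jobs arrive.

Condition on $\mathcal G_{(r-1)U}$. The filters in (a) look back at most $4Rw$ slots, and $U\ge H+7Rw$. Hence (8) bounds the failure probability of each inequality in (a) by $6e^{-\Theta/4}$.

For the other inequalities we use (6), whose right side is at most $2\exp(-\min\{y^2/(4V),\,3y/4\})$.

- For (b), take $V=2bh$ and $y=bh/(2\ell_k)+bd_k/10$. Then $y^2\ge b^2hw/5$.
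- For (c), the count dominates a Poisson variable of mean $D_k$. Take $V=D_k$ and $y=D_k/2$.
- For (d), the mean is at most $bh-bh/(2R)$. Take $V=bh$ and $y=bh/(4R)+bd_0/10$. Then $y^2\ge b^2hw/10$.

Each of these failure probabilities is at most $2e^{-bw/40}\le6e^{-\Theta/4}$. There are at most $2RU^2$ inequalities in all, so
$$
\mathsf P\big(\text{epoch }r\text{ is not good}\mid\mathcal G_{(r-1)U}\big)\le12RU^2e^{-\Theta/4}. \tag{9}
$$

**Step 5: No job becomes late in a good epoch.**

By (a) and $w=300b\Theta$,
$$
|G_jm_n(t)|\le\frac{3\sqrt{2/300}}{\sqrt{K_k2^j}}\le\frac1{4K_k}\sqrt{\ell_k/2^j}.
$$
Thus there is no truncation in the stated range. For slots in $(rU-H-Rw,\ (r+1)U]$, equations (4) and (5) give $u_n=-F_{j_k}m_n$. Then (3) becomes
$$
a_n-\xi_n=\kappa_k-\bar\xi_k+(1-\sigma)\Phi_km_n.
$$
Since $D_k\ge300b^2\Theta\ge7200\,\Theta$, condition (a) also gives $|\Phi_km_n|\le D_k/20$. Summing over a run of $h\le H$ such slots and using (b), we obtain
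$$
\sum(a_n-\xi_n)\le\frac{D_k}5-\frac{\kappa_kh}{2\ell_k}. \tag{10}
$$

*Case 1: a job with number $t$ misses its deadline at $n\in\mathcal N_k$ during the epoch.* Then $t>rU-Rw$ and $t+d_k-1\le(r+1)U$.

Let $s\le t$ be the last slot such that $n$ had no due job left over when the slot began. Every regular tick in slots $s,\dots,t+d_k-1$ completes a job with number in $[s,t]$. By (c),
$$
\sum_{i=s}^t\big(a_n(i)-\xi_n(i)\big)>D_k/2.
$$
If $t-s+1\le H$, this contradicts (10).

Otherwise, start counting at slot $t-H+1$, when at most $bd_k$ due jobs are left over. The same count and (10) give
$$
\frac{D_k}2<bd_k+\frac{D_k}5-\frac{\kappa_kH}{2\ell_k}.
$$
This is impossible, because $\kappa_kH/(2\ell_k)=bR^3w/(K_k\ell_k)\ge bd_k$.

*Case 2: a job arriving in slot $t$ of the epoch finds no ticket.* Let $s\le t$ be the largest issue number with an untaken ticket. It exists because number $1$ is never taken. All tickets issued with numbers $s+1,\dots,t+d_0$ were then taken by jobs arriving in slots $s,\dots,t$.

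If $h=t-s+1\le H$, these are $b(h+d_0-1)$ arrivals in $h$ slots, contradicting (d). Otherwise, the last $bH$ of these tickets were taken by jobs arriving in slots $t-H+1,\dots,t$. This also contradicts (d), because $H/(4R)>d_0/10$.

**Step 6: The mean population.**

A job waits at most $Rw$ slots for its ticket's slot to begin. The stages span at most $Rw$ slots. A level-$j$ ticket is deferred at most $R/2^j$ times, by $w_j$ slots each time. Every job therefore leaves or becomes late within $3Rw$ slots. The expected number of jobs that are not late is thus at most $3Rwb$.

Let $Z_r$ count the jobs that become late in epoch $r$. It vanishes if the epoch is good. It never exceeds the number of arrivals in epochs $r-1$ and $r$. That number is Poisson, independent of $\mathcal G_{(r-1)U}$, and has fourth moment at most $15(2bU)^4$. By (9) and the Cauchy–Schwarz inequality,
$$
\mathsf E\big[Z_r^2\mid\mathcal G_{(r-1)U}\big]\le Cb^2R^{1/2}U^3e^{-\alpha J/8}\le\frac1{16}. \tag{11}
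$$
The last inequality holds for a large absolute $\alpha$, because $b,R,U\le\alpha2^{CJ}$. This fixes $\alpha$.

Consider the reserve ticks at the server holding the oldest late job, or at a fixed server when there is no late job. They form a Poisson process of rate $\lambda/(2R^2)$, independent of the arrivals, tickets and regular ticks. Let $\chi_r$ indicate that this process has at least $L$ points in epoch $r$. Since $U\delta\ge4LR^2/\lambda$, Markov's inequality gives $\mathsf E\chi_r\ge\frac12$.

Let $B_r$ count the late jobs at the start of epoch $r$. It is independent of $\chi_r$, and
$$
B_{r+1}\le(B_r-\chi_r)_++Z_r.
$$
Moreover, $B_r\le B_{r-1}+Z_{r-1}$, and $B_{r-1}$ is determined by $\mathcal G_{(r-1)U}$ and the reserve process. For $r\ge2$, (11) therefore gives $\mathsf E[B_rZ_r]\le(\mathsf EB_{r-1}+1)/16$. Squaring the recursion yields
$$
\mathsf EB_{r+1}^2\le\mathsf EB_r^2-\mathsf EB_r+\tfrac18\mathsf EB_{r-1}+\tfrac{19}{16}.
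$$
Summing over $r$ bounds the long-run average of $\mathsf EB_r$ by $19/14$. At most $B_r+Z_r$ late jobs are present during epoch $r$. Hence
$$
\lambda T(\mathrm{PD})\le3Rwb+2\le CM(\log M)^3,
$$
and (1) gives the stated bound.

To remove idling, simulate PD using the real arrivals and ticks, and assign the same paths. Each real server serves the job that PD serves there, if that job is present, and any available job otherwise. By induction over ticks, every real job is at least as far along its path as its simulated copy. $\square$

## 4 Lower bounds on system time

In this section the network is *uniform*: $K_k=K$, $\mu_k=1$ and $\epsilon_k=\epsilon$. Fix a policy with $T=T(\pi)<\infty$. Note that $T\ge T^*\ge L$.

Each proof examines a window $(\tau,\tau+s]$. Let $Y_n$ count the ticks of server $n$ in the window, and let $I_n$ count those that complete no job.

Choose $\tau_i\to\infty$ along which $\mathsf E\|x(\tau_i)\|_1$ is bounded. For a quantity $X$ attached to the window, write
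$$
\langle X\rangle=\limsup_{i\to\infty}\frac1{\tau_i}\int_0^{\tau_i}\mathsf EX\,d\tau.
$$
By time $\tau_i$, each stage has wasted $(K-\lambda)\tau_i+O(1)$ ticks in expectation. Consequently,
$$
\Big\langle\sum_{n\in\mathcal N_k}I_n\Big\rangle\le K\epsilon s,\qquad
\langle\|x(\tau)\|_1\rangle\le KT,\qquad\langle\|x(\tau+s)\|_1\rangle\le KT. \tag{12}
$$
Call a server *deep* if its stage satisfies $k>L/2$. There are at least $KL/2$ deep servers.

### 4.1 Arbitrary policies

**Theorem 2.** *On a uniform network with $2^L\ge2K$, every policy satisfies*
$$
T\ge c\,L\,\frac{\log(1/\epsilon)}{\log\log(8/\epsilon)}.
$$

The reason is that a server occasionally finishes its queue before any job assigned to it can arrive.

*Proof.* Put $h=\lceil12T/L\rceil$ and $s=1/(4h)$. At time $\tau$, let $y_{n,r}$ count the jobs that are $r$ stages before $n$ and have $n$ on their path. Set $V_n=\sum_{r\ge0}y_{n,r}/r!$. Then $x_n\le V_n$ and $\sum_nV_n\le e\|x\|_1$.

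Fix a deep server $n\in\mathcal N_k$. Condition on the past and on the ticks of $n$ in the window. The other clocks and the arrivals remain independent Poisson processes.

A job $r\ge1$ stages before $n$ reaches it only if $r$ specified servers tick in order. This has probability at most $s^r/r!\le s/r!$. A new job needs $k-1$ such ticks along the path fixed at its arrival. The expected number of new jobs reaching $n$ is therefore at most $Ks^k\le K2^{-L-1}\le\frac14$.

If $V_n\le h$, then with conditional probability at least $\frac12$ no job reaches $n$. If in addition $Y_n=h+1$, a tick is wasted. Writing $q=e^{-s}s^{h+1}/(h+1)!$, we get
$$
\mathsf EI_n\ge\frac q2\Big(1-\frac{\mathsf EV_n}h\Big).
$$

Average over deep servers and over time. By (12) and $2eT/(Lh)\le\frac12$, we obtain $\epsilon s\ge q/4$. Hence $\log(1/\epsilon)\le Ch\log(2h)$. Since $h\le13T/L$, the theorem follows. $\square$

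### 4.2 Benchmark policies

We consider three restricted families.

1. **FIFO policies** route arbitrarily, but every server works in order of arrival without idling.
2. **Open-loop policies** schedule arbitrarily, but choose paths using only arrival times and independent randomness. They include all Bernoulli routing policies.
3. **Empty-path policies** schedule arbitrarily. Whenever some path is carried by no job in the network, they route to a uniformly random such path.

The third family includes the direct extensions of the GSP and simple shortest-path policies of [1], for all parameter values and with uniform tie-breaking. Their path costs are nonnegative and vanish exactly when no job carries that path.

**Theorem 3.** *Consider a uniform network.*

*(i) Every FIFO policy satisfies $T\ge cL\min\{\sqrt L,\ 1/\epsilon\}$.*

*(ii) Every open-loop policy satisfies*
$$
T\ge\frac{c\sqrt L}{\epsilon\sqrt{\log(1/\epsilon)}}.
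$$
*If $K^L\ge KL/\epsilon^2$, so does every empty-path policy.*

*Proof of (i).* Put $s=10^{-4}\min\{L,\epsilon^{-2}\}$. Since $T\ge L$, we may assume $s\ge16$.

From time $\tau$, run a second copy of the network with the same queues and ticks but no arrivals. Let $\tilde A_n$ count the jobs entering $n$ in this copy during the window. It depends only on the state at time $\tau$ and on upstream ticks, so $x_n(\tau)+\tilde A_n$ is independent of $Y_n$. Every atom of $Y_n$ has mass at most $s^{-1/2}$. Therefore
$$
\mathsf P\big(|x_n(\tau)+\tilde A_n-Y_n|\ge\sqrt s/8\big)\ge\tfrac12.
$$

Mark all servers of stage 1 at time $\tau$. Whenever a marked server ticks, mark the next servers of the jobs it completes in the two copies. This adds at most two marks. By induction, an unmarked server has received the same jobs at the same times in both copies.

Integrating stage by stage, the expected marked fraction of stage $k$ at the end of the window is at most $(2s)^{k-1}/(k-1)!$. For $k>L/2$, this is at most $(6es/L)^{k-1}\le\frac14$.

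An unmarked server satisfies $x_n(\tau+s)-I_n=x_n(\tau)+\tilde A_n-Y_n$. The average of $\mathsf E[x_n(\tau+s)+I_n]$ over deep servers is therefore at least $\sqrt s/32$. By (12),
$$
\frac{\sqrt s}{32}\le\frac{2T}L+\epsilon s\le\frac{2T}L+\frac{\sqrt s}{100}.
$$
This proves (i). $\square$

*Proof of (ii).* Put $s=\lfloor(6\epsilon)^{-2}\rfloor$. Since $T\ge L$, we may assume $s\ge1$.

Give each arrival in the window a *proposed* path that is independent of the ticks. For an open-loop policy, this is its actual path. For an empty-path policy, propose a uniform path, and replace it according to the policy if it is occupied. This reproduces the policy's law. The number $W$ of replacements satisfies $\langle W\rangle\le K^2sT/K^L$. In both cases, $2L\langle W\rangle\le KT$.

Let $S_n$ count the jobs in the network that still require service at $n$. Let $A_n$ count the arrivals in the window whose paths contain $n$. Then
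$$
S_n(\tau+s)=S_n(\tau)+A_n-Y_n+I_n.
$$

The variables $g_n=\mathbb I\{Y_n\le s\}-\mathsf P(Y_n\le s)$ are centered and mutually independent. They are also independent of the state at time $\tau$ and of the proposals. Stirling's formula gives $-\mathsf E[g_nY_n]=s^{s+1}e^{-s}/s!\ge\sqrt s/e$. Thus
$$
\mathsf E\sum_ng_nS_n(\tau+s)\ge\frac{KL\sqrt s}e-\mathsf E\sum_nI_n-L\,\mathsf EW. \tag{13}
$$

The sum on the left adds, for each job present at time $\tau+s$, the values $g_n$ along the rest of its path. For a fixed path, let $\Gamma$ be the largest such suffix sum. Hoeffding's maximal inequality [15] gives $\mathsf P(\Gamma>z)\le e^{-2z^2/L}$ for $z>0$. With $y=\sqrt{L\log(1/\epsilon)}$, integration gives $\mathsf E(\Gamma-y)_+\le\epsilon^2\sqrt L$.

Apply this bound to the paths present at time $\tau$ and to the proposals. The left side of (13) is then at most
$$
y\,\mathsf E\|x(\tau+s)\|_1+\epsilon^2\sqrt L\,\big(\mathsf E\|x(\tau)\|_1+Ks\big)+L\,\mathsf EW.
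$$
Average over time, and use (12), $\epsilon s\le\sqrt s/6$ and $\sqrt L\le T$. We obtain
$$
L\sqrt s/5\le(y+\sqrt L+2)\,T\le CyT,
$$
which proves (ii). $\square$

### 4.3 Evaluation and comparison

Take $K=L=1/\epsilon\ge4$. All hypotheses above hold, and $M=2L^2$. Table 1 collects the resulting bounds.

**Table 1.** Average system time with $L$ stages of $L$ unit-rate servers at load $1-1/L$.

| Control | Average system time |
|---|---|
| Pooled network | $\Theta(L)$ |
| Best routing and scheduling | $\Omega(L\log L/\log\log L)$ and $O(L\log^3L)$ |
| Any routing, FIFO service | $\Omega(L^{3/2})$ |
| Open-loop or GSP routing, any scheduling | $\Omega(L^{3/2}/\sqrt{\log L})$ |
| Uniform Bernoulli routing, FIFO service | $L^2$ |

On this family, dynamic routing alone and scheduling alone each leave a polynomial gap to pooling. Together they leave a polylogarithmic gap, which cannot be reduced to a constant. In particular, the small optimality gap that [1] observes for GSP on five servers does not persist on large layered networks.

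In deeper uniform networks, with $L\ge\epsilon^{-2}$, Theorem 3(i) matches the Bernoulli value $L/\epsilon$. Under FIFO service, dynamic routing then gains at most a constant factor.

## 5 Concluding remarks

We have bounded the cost of fixing paths at the origin in layered networks with stage loads in $[1/2,1)$. In the worst case over these networks, the ratio to pooled system time lies between $c\log M/\log\log M$ and $C\log^3M$. We have not determined the exact power of the logarithm, nor the optimal FIFO system time for general $L<\epsilon^{-2}$.

Further questions include (i) whether a polylogarithmic bound holds with unequal rates within a stage or on general acyclic networks, and (ii) whether it can be attained without knowing the rates.
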